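# Static Resonant Probes of Quadratic Order and Their Application in Quantum Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resonant transitions select eigenvectors using a time-independent Hamiltonian and a few ancillas. In the quantum resonant dimensionality reduction (QRDR) algorithm of Yang et al., infidelity $\epsilon$ costs an evolution time proportional to $\epsilon^{-1/2}$. We ask how much better any static probe with $d$ levels can do. If the probe must tolerate a fixed relative timing error, the optimal time for small $\epsilon$ is $\Theta(d\,\epsilon^{-1/(2d-2)})$ in units of the inverse gap. With exact timing, we construct probes that need only $O(d^2\epsilon^{-c/d^2})$. Thus $O(\sqrt{\log(1/\epsilon)})$ levels attain, without any pulses, the optimal time $O(\log(1/\epsilon))$ of quantum signal processing. Conversely, the $d^2$ in the exponent cannot be raised beyond $O(d^4)$, whatever the couplings. Hence $\Theta(\log\log(1/\epsilon))$ ancilla qubits are necessary and sufficient for the optimal time. Finally, removing $m$ generic known eigenvalues exactly takes $\Theta(\sqrt m)$ levels.

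## I. INTRODUCTION

Many quantum algorithms for data analysis keep a few eigenvectors of a matrix and discard the others. Quantum principal component analysis [1] and the dimensionality reduction based on it [2] are the standard examples. Their cost depends on how sharply this selection can be made.

There are two established ways to make it. The first interleaves evolution under the matrix with control pulses. Quantum signal processing (QSP) then reaches error $\epsilon$ across a gap $\Delta$ in time $O(\Delta^{-1}\log(1/\epsilon))$ with a constant number of ancillas [3,4]. The second couples the matrix to a probe and lets a resonance do the work [5,6]. Yang et al. [7] use it to label all retained components with a single static Hamiltonian. Their ancilla count is independent of $\epsilon$, but their evolution time is $O(\Delta^{-1}\epsilon^{-1/2})$.

Two other lines of work remove time dependence. Woods, Silva and Oppenheim [8] replace external control by a $d$-level clock. Their errors are at best exponentially small in $d$, which corresponds to $d\gtrsim\log(1/\epsilon)$. Braida, Cunningham and Roland [9] build a static local Hamiltonian that acts as a spectral filter on an encoded subspace, using $O(\log(1/\epsilon))$ ancilla qubits at fixed gap. Their task differs from ours, since they produce a Hamiltonian and preserve locality. We know of no earlier treatment of the trade-off between size, time and precision over all static probes.

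Here we study that trade-off. We say that a probe has *order* $m$ if its off-resonant amplitude decays as the $m$th power of the detuning. Its evolution time then scales as $\epsilon^{-1/(2m)}$. The resonance in [7] has order one. We show that $d-1$ is the best order that survives timing errors, and that exact timing allows order $\Omega(d^2)$. The gain arises because every pair of levels supplies a transition frequency with its own coupling. We also show that no probe exceeds order $O(d^4)$, even if it is redesigned for each $\epsilon$.

Sec. II constructs the probe and analyzes the resulting algorithm. Sec. III proves the lower bounds. Sec. IV treats exact reduction for a known spectrum, and Sec. V discusses the limitations. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## II. THE FRAMEWORK OF THE ALGORITHM

### A. Resonant dimensionality reduction and its line shape

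Let $A$ be the covariance matrix, with eigenvectors $|v_j\rangle$. Its largest eigenvalues $\lambda_1>\dots>\lambda_R$ are simple and known, and each is at distance at least $\Delta$ from every other eigenvalue. The resonant step of QRDR turns an input $|X\rangle$, which may include a sample index, into a state proportional to
$$|Y\rangle=\sum_{j\le R}|j\rangle\otimes|v_j\rangle\langle v_j|X\rangle .$$
Write $p=\langle Y|Y\rangle$ for the retained weight. A separate step then erases $|v_j\rangle$ [2,7]. This paper concerns only the resonant step.

A *probe* with $d\ge2$ levels consists of Hermitian matrices $K,P$ on $\mathbb C^d$ with $0\le P\le I$, and unit vectors $a,b$. Its *line shape* is
$$f(x)=\langle b|e^{-i(K+xP)}|a\rangle .$$
Prepare $a$, evolve under $K/T+P\otimes(A-\lambda)$ for time $T$, and accept the outcome $b$. This applies $f(T(A-\lambda))$ to the data. The Hamiltonian of [7] has this form, with $P=|1\rangle\langle1|$ on its probe qubit.

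Duhamel's formula gives, for complex $x$,
$$|f(x)|\le e^{|\mathrm{Im}\,x|},\qquad |f'(x)|\le e^{|\mathrm{Im}\,x|}.\tag{1}$$

**Theorem 1.** For every $m\ge1$ there is a probe with $d\le C\sqrt m$, $\|K\|\le Cm$ and $P=|1\rangle\langle1|\otimes I$ such that
$$|f(0)|\ge1-2^{-\sqrt m},\qquad |f(x)|\le\Big(\frac{Cm}{|x|}\Big)^m\quad\text{for all real }x\ne0 .$$

### B. Construction of the probe

The probe has two parts. A chain carries almost all of the resonant amplitude and has order about $\sqrt m$. A weakly coupled corrector cancels the remaining terms up to order $m$.

**The envelope.** Both parts have the form
$$K=\begin{pmatrix}D_0&B^\dagger\\B&D_1\end{pmatrix},\quad P=\begin{pmatrix}0&0\\0&I\end{pmatrix},\quad a=\binom u0,\quad b=\binom0v .$$
Expand $e^{-i(K+xP)}$ in the Dyson series in $B$, and let $t$ be the total time spent in the second block. Then
$$f(x)=\int_0^1\varphi(t)e^{-ixt}dt,\qquad \varphi=\sum_{l\ge0}\varphi_l,$$
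$$\varphi_l(t)=(-i)^{2l+1}t^l(1-t)^l\iint\langle v|Y_lBX_lB^\dagger\cdots B^\dagger Y_0BX_0|u\rangle\,d\mu\,d\nu .\tag{2}$$
Here $X_j=e^{-i(1-t)\nu_jD_0}$ and $Y_j=e^{-it\mu_jD_1}$. Each of $\mu,\nu$ ranges over the simplex of $l+1$ nonnegative numbers with sum one, which has volume $1/l!$. Thus the *envelope* $\varphi$ is entire, with
$$|\varphi(t)|\le\|B\|\exp\Big[\|B\|(|t|+|1-t|)+(\|D_0\|+\|D_1\|)|\mathrm{Im}\,t|\Big].\tag{3}$$

Call a function *flat* if it has zeros of order at least $m$ at both $0$ and $1$. As with window functions [10], a flat envelope gives a rapidly decaying line shape.

**The chain.** Take $K=\pi J_x$ for spin $k+\frac12$, with $k\ge1$. In the $J_z$ basis this is the perfect state transfer chain [11] on sites $0,\dots,2k+1$. Let $P$ project on the sites above $k$, and let $a,b$ be the first and last sites. Then $|f(0)|=1$.

The matrix $B$ only connects site $k$ to site $k+1$. Since $D_0,D_1$ are tridiagonal, $BX_0|u\rangle=O((1-t)^k)$ and $\langle v|Y_lB=O(t^k)$. Hence the envelope $\varphi_{\rm ch}$ has zeros of order at least $k$ at both ends. (Chain length fixes a vanishing order in [9] by the same mechanism.) Since $\|K\|\le5k$, Eq. (3) gives
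$$|\varphi_{\rm ch}(t)|\le C_1^k\quad\text{when }\mathrm{dist}(t,[0,1])\le1,\tag{4}$$
with $C_1=e^{27}$.

**Measuring flatness.** Fix
$$\sigma=\frac1{12C_1},\qquad h=\frac{2m}\sigma,\qquad W=24h=O(m).$$
Let $\mathcal E_m$ be the space of functions $F(\omega)=q_0(\omega)+e^{i\omega}q_1(\omega)$, where $q_0,q_1$ are polynomials of degree less than $m$. It is closed under differentiation. Put $\|F\|=\max_{[-W,W]}|F|$ and define
$$(\varphi,F)=[q_0(-i\partial_t)\varphi](0)+[q_1(-i\partial_t)\varphi](1),\qquad\|\varphi\|_*=\max_{\|F\|\le1}|(\varphi,F)| .$$
Then $(e^{i\omega t},F)=F(\omega)$, and $\|\varphi\|_*=0$ exactly when $\varphi$ is flat.

We use two classical inequalities.

- *Bernstein* [12]: an entire function $g$ of exponential type $\sigma$ with $|g|\le M$ on $\mathbb R$ satisfies $|g'|\le\sigma M$ on $\mathbb R$ and $|g(z)|\le Me^{\sigma|\mathrm{Im}\,z|}$.
- *Chebyshev*: a polynomial of degree at most $m$ bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^m$ at real $|x|\ge1$.

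**Lemma 1.** For $F\in\mathcal E_m$, $j\in\{0,1\}$, $l\ge0$ and real $\theta$,
$$|q_j^{(l)}(0)|\le2(6\sigma)^l\|F\|,\qquad|\partial_\theta F(W\cos\theta)|\le55W\|F\|,\qquad\|F'\|\le110W\|F\| .$$

*Proof.* Let $\chi(z)=[\sin(z/h)/(z/h)]^{2m}$. The functions $g_j=\chi q_j$ have type $\sigma$ and are bounded on $\mathbb R$. Put $M=\max_j\sup_{\mathbb R}|g_j|$ and $G=\chi F$. Applying Bernstein's inequality to $G(\omega)\pm G(\omega+\pi)$ gives $M\le\sup_{\mathbb R}|G|+\pi\sigma M$. So $M\le2\sup_{\mathbb R}|G|$.

On $[-h,h]$ we have $\chi\ge(2/3)^m$. By Chebyshev's inequality, $|q_j(\omega)|\le M(3|\omega|/h)^m$ for $|\omega|\ge h$. For $|\omega|\ge W$ this gives $|G(\omega)|\le2M(3h/|\omega|)^m\le M/4$. Since $|G|\le\|F\|$ on $[-W,W]$, we conclude that $M\le2\|F\|$.

For complex $|\zeta|\le1$ we have $|\sin\zeta/\zeta|\ge1-0.18|\zeta|^2\ge e^{-|\zeta|}$. Hence $|q_j(z)|\le Me^{2\sigma|z|}$ for $|z|\le h$. Cauchy's estimate on the circle of radius $l/(2\sigma)$, for $l<m$, proves the first claim.

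Summing the Taylor series gives $|F(z)|\le4e^{2|z|}\|F\|$. So $|F(W\cos\theta)|\le e^{4W}\|F\|$ for $|\mathrm{Im}\,\theta|\le1$. By the three-lines theorem, the bound improves to $e^4\|F\|$ for $|\mathrm{Im}\,\theta|\le1/W$. The image of this strip contains every point within $1/(2W)$ of $[-W,W]$. Cauchy's estimate gives the other two claims. ∎

By (4), Cauchy's estimate and the first claim,
$$\|\varphi_{\rm ch}\|_*\le4C_1^k\sum_{l\ge k}(6\sigma)^l\le8\cdot2^{-k}.\tag{5}$$

**The levels of the corrector.** The next lemma combines sampling on Chebyshev-dense points [13] with the idea of nested arrays [14], in which $n$ points have about $n^2$ useful differences.

**Lemma 2.** There is a set $S\subset[0,W]$ of $n=O(\sqrt m)$ points such that $\|F\|\le2\max_{r,s\in S}|F(s-r)|$ for all $F\in\mathcal E_m$.

*Proof.* Let $g$ be the least power of two with $g^2\ge440W$, and let $N=g^4$. Put
$$E=\{j\tau^2,\ j\tau^3:\ \tau=1,2,4,\dots,g,\ \ 0\le j\le\tau\},\qquad S=\frac WN\big(E\cup(N-E)\big).$$
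Then $|S|=O(g)$. The sumset $E+E$ contains every multiple $y$ of $\tau^2$ in $[0,\tau^4]$, and for these $y$ we have $\pm W(1-y/N)\in S-S$.

Every $y_0\in[0,N]$ has such a $y$ with $|\sqrt y-\sqrt{y_0}|\le2$. If $y_0\le1$, take $y=0$. Otherwise take the least $\tau$ with $\tau^4\ge y_0$. Then $\tau^2<4\sqrt{y_0}$, and the multiple of $\tau^2$ nearest to $y_0$ works.

Write $1-y/N=\cos\theta$ with $\theta\in[0,\pi/2]$. Then $d\sqrt y/d\theta\ge g^2/2$. So every $\theta_0\in[0,\pi]$ is within $4/g^2\le1/(110W)$ of some $\theta$ with $W\cos\theta\in S-S$. Apply the second claim of Lemma 1 at a maximum of $|F(W\cos\theta)|$. ∎

The corrector has $D_0=D_1=\mathrm{diag}(s)_{s\in S}$, and $u=v$ is the uniform superposition. Its envelope $\varphi_B$ has the linear term
$$\varphi_{B,0}(t)=-\frac in\sum_{r,s\in S}B_{rs}\,e^{-is}e^{i(s-r)t}.$$

By Lemma 2 and the Hahn–Banach theorem, for any entire $\varphi$ there are coefficients with
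$$(\varphi,F)=\sum_{r,s}\gamma_{rs}F(s-r)\quad\text{for all }F\in\mathcal E_m,\qquad \sum_{r,s}|\gamma_{rs}|\le2\|\varphi\|_* .$$
Among all solutions of the first equation, take the one of least Euclidean norm. It depends linearly on $\varphi$, and its Euclidean norm is at most $2\|\varphi\|_*$. Set $(\mathcal S\varphi)_{rs}=-ine^{is}\gamma_{rs}$. Then
$$\varphi+\varphi_{\mathcal S\varphi,0}\ \text{ is flat},\qquad\|\mathcal S\varphi\|_{\rm F}\le2n\|\varphi\|_*,\tag{6}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

**The nonlinear terms.** Expanding (2) in the level basis gives
$$\varphi_{B,l}(t)=\int t^l(1-t)^le^{i\omega t}\,dM_l(\omega).$$
Each frequency is a difference of two convex combinations of points of $S$, so the complex measure $M_l$ is supported on $[-W,W]$. Replacing all entries of $B$ by their moduli shows that its total variation is at most $\|B\|_{\rm F}^{2l+1}$. Moreover, by Lemma 1,
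$$\big|(t^l(1-t)^le^{i\omega t},F)\big|=\big|(-i\partial_\omega)^l(1+i\partial_\omega)^lF(\omega)\big|\le(111W)^{2l}\|F\| .$$
Put $\beta=1/(333W\sqrt n)$. On the ball $\|B\|_{\rm F}\le\beta$ we obtain
$$\|\varphi_B-\varphi_{B,0}\|_*\le\beta\sum_{l\ge1}(9n)^{-l}\le\frac\beta{8n}.\tag{7}$$

**The couplings.** Choose
$$\eta=2^{-\sqrt m-1},\qquad k=\Big\lceil\log_2\frac{64n}{\eta\beta}\Big\rceil=O(\sqrt m),\qquad\psi_B=\frac{1-\eta}\eta\varphi_{\rm ch}+\varphi_B .$$
By (5)–(7), the continuous map
$$B\longmapsto\mathcal S(\psi_B-\varphi_{B,0})\tag{8}$$
sends the ball of radius $\beta$ into the ball of radius $\beta/2$. It has a fixed point by Brouwer's theorem. At that point $\psi_B$ is flat, by (6).

The probe is the direct sum of the chain and this corrector. In both $a$ and $b$ the two parts have amplitudes $\sqrt{1-\eta}$ and $\sqrt\eta$. Its envelope is the flat function $\varphi=\eta\psi_B$.

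> **Algorithm 1: Resonant step of order $m$**
>
> **Inputs:** $|X\rangle$, $A$, $\lambda_1,\dots,\lambda_R$, and a time $T$.
>
> *Step 1:* Prepare $|a\rangle\otimes R^{-1/2}\sum_j|j\rangle\otimes|X\rangle$.
>
> *Step 2:* Evolve for time $T$ under $K/T+P\otimes\big(A-\sum_j\lambda_j|j\rangle\langle j|\big)$.
>
> *Step 3:* Measure the probe and accept the outcome $b$.
>
> **Output:** the normalization of $R^{-1/2}\sum_j|j\rangle\,f(T(A-\lambda_j))|X\rangle$.

### C. Errors and complexity

*Proof of Theorem 1.* Each block of the probe has $k+1+n=O(\sqrt m)$ levels, and $\|K\|=O(k+W)=O(m)$. The chain has unit amplitude on resonance, so $|f(0)|\ge(1-\eta)-\eta=1-2^{-\sqrt m}$.

By (3) and (4), $|\varphi|\le C^m$ within distance $m/W$ of $[0,1]$. Cauchy's estimate gives $|\varphi^{(m)}|\le m!\,(W/m)^mC^m\le(Cm)^m$ on $[0,1]$. Since $\varphi$ is flat, $m$ integrations by parts give $|f(x)|\le(Cm/|x|)^m$. ∎

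**Corollary 1.** With $\lceil\log_2R\rceil+\frac12\log_2m+O(1)$ ancilla qubits and
$$T=\frac{Cm}\Delta\Big(\frac{4R}{p\epsilon}\Big)^{1/(2m)},$$
Algorithm 1 accepts with probability at least $p/(4R)$, and its output has infidelity at most $\epsilon$ with respect to $|Y\rangle$. For $m=\lceil\log(4R/(p\epsilon))\rceil$, the time is $O(m/\Delta)$.

*Proof.* Put $\delta^2=p\epsilon/(4R)$. Then $|f(x)|\le\delta$ for $|x|\ge T\Delta$. The accepted vector is $f(0)R^{-1/2}|Y\rangle$ plus an orthogonal vector of norm at most $\delta$, and $|f(0)|\ge1/2$. ∎

The factor $1/R$ in the acceptance probability is a cost that [7] does not pay. It does not depend on $\epsilon$.

The logarithmic time is optimal even with pulses, because the bound $|f(x)|\le e^{|\mathrm{Im}\,x|}$ still holds for pulsed evolutions. If $|f|\le\delta\le1$ on $[L,2L]$, the two-constants theorem on the disc $|x|<4L$ slit along that interval gives $|f(0)|\le\delta^ce^{4L}$. Table I compares the methods, including the bounds of Sec. III.

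**Table I.** Time needed for off-resonant amplitude $\delta\approx\sqrt\epsilon$, for one retained eigenvalue and small $\delta$.

| Method | Static | Levels | $T\Delta$ |
|---|---|---|---|
| QSP [3,4] | no | $O(1)$ | $O(\log(1/\delta))$ |
| QRDR [7] | yes | $2$ | $O(1/\delta)$ |
| Best timing-tolerant probe (Theorem 2) | yes | $d$ | $\Theta(d\,\delta^{-1/(d-1)})$ |
| Theorem 1 | yes | $d\ge C$ | $O(d^2\delta^{-c/d^2})$ |
| Theorem 1 | yes | $O(\sqrt{\log(1/\delta)})$ | $O(\log(1/\delta))$ |
| Any probe (Theorem 3) | yes | $d$ | $\ge\delta^{-c/d^4}/(2d)-2$ |

*Small probes.* The constants in Theorem 1 are very large, but the effect appears early if we only require $f(0)\ne0$. Use the corrector alone, with $m=\binom n2$ and $S=\theta\{1,2,\dots,2^{n-1}\}$. There are $2m$ distinct nonzero differences. For small $\theta>0$, no nonzero $F\in\mathcal E_m$ vanishes on all of them, because a basis of $\mathcal E_m$ has nonzero Wronskian at $0$.

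For small $\eta$, the implicit function theorem therefore gives off-diagonal entries that make $\varphi_B$ flat when the diagonal of $B$ is $\eta I$. The limit of $\varphi_B/\eta$ is an exponential sum with nonzero constant term, so $f\not\equiv0$. Adding a multiple of $P$ to $K$ makes $f(0)\ne0$. Thus $2n$ levels give order $\binom n2+1$. Ten levels give order $11$, whereas timing-tolerant probes are limited to $9$.

## III. LIMITS OF STATIC PROBES

The following bounds apply to every static scheme with a coupling $P\otimes A$, where $d$ counts all ancilla levels, including the labels. Suppose the scheme accepts on some subspace of the ancillas. Take $b$ to be the normalized accepted ancilla state for the input $|v_R\rangle$, and measure detuning from $\lambda_R$. Then $|f(0)|^2$ is the acceptance probability of $|v_R\rangle$.

Suppose a discarded eigenvalue may lie anywhere in $[\lambda_R-2\Delta,\lambda_R-\Delta]$. Infidelity at most $\epsilon\le1/2$ on the equal superposition of its eigenvector and $|v_R\rangle$ forces $|f|^2\le2\epsilon$ on $[-2L,-L]$, where $L=T\Delta$. Replacing $(K,a,b)$ by $(-K,b,a)$ reflects $|f|$, so we work on $[L,2L]$.

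### A. Probes that tolerate timing errors

Write $f(x,s)=\langle b|e^{-is(K+xP)}|a\rangle$.

**Theorem 2.** Let $0<\gamma\le1$. If $|f(x,s)|\le\delta$ for all $x\in[L,2L]$ and $s\in[1-\gamma,1]$, then
$$|f(0)|\le\delta\,\big[C(1+L/d)/\gamma\big]^{d-1}.$$
Conversely, some $d$-level probe has $|f(0)|=1$ and $|f(x,s)|\le(\pi(d-1)/|x|)^{d-1}$ for all real $s$ and $x\neq0$.

*Proof.* For the converse, use the symmetric subspace of $d-1$ qubits, with $K=\frac\pi2\sum_j\sigma_x^{(j)}$ and $P=\frac1{d-1}\sum_j|1\rangle\langle1|^{(j)}$. Take $a=|0\cdots0\rangle$ and $b=|1\cdots1\rangle$. The amplitude is a product of $d-1$ Rabi amplitudes, each at most $\pi(d-1)/|x|$.

For the bound we use Turán's lemma [15]: a sum $g$ of at most $d$ exponentials with real frequencies satisfies $\max_J|g|\le(C|J|/|J'|)^{d-1}\max_{J'}|g|$ for intervals $J'\subset J$. It gives $|f(x,s)|\le\delta'e^{ds}$ for $s\ge0$ and $x\in[L,2L]$, where $\delta'=\delta(C/\gamma)^{d-1}$.

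Put $y=2d+L$. For $\mathrm{Im}\,z=y$ and these $x$, the function
$$G(z,x)=\langle b|(z-K-xP)^{-1}|a\rangle=-i\int_0^\infty e^{izs}f(x,s)\,ds$$
is bounded by $2\delta'/y$. The product $G(z,x)\det[I-x(z-K)^{-1}P]$ is a polynomial in $x$ of degree at most $d-1$, and the determinant is at most $3^d$ in modulus on $[L,2L]$. Chebyshev's inequality gives $|G(z,0)|\le M:=18^d\delta'/y$ on the line $\mathrm{Im}\,z=y$.

Let $E_j$ be the eigenvalues of $K$. The function $G(z,0)\prod_j\frac{z-E_j}{z-E_j-2iy}$ is holomorphic below this line, vanishes at infinity, and has modulus $|G(z,0)|$ on the line. Hence, below the line,
$$|G(z,0)|\le M\prod_j\Big(1+\frac{2y}{|z-E_j|}\Big).$$
Integrate $e^{-iz}G(z,0)/(2\pi i)$ over the boundary of the union of the discs of radius $d$ about the $E_j$. This yields $|f(0)|\le d^2e^dM(3y/d)^d$, which is the claim. ∎

### B. Arbitrary probes

**Theorem 3.** For any probe and any $L>0$, put $\alpha=|f(0)|$ and $\delta=\max_{[L,2L]}|f|$. Then
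$$\delta\ge\Big(\frac\alpha{d(2+L)}\Big)^{Cd^4}.$$

No bound on $K$ is assumed. The proof is a quantitative Wronskian argument in the spirit of Shidlovskii's zero lemma [16], written with the associated curves of Weyl and Ahlfors [17].

*Proof.* Assume $\alpha>0$ and put $Q=d(2+L)/\alpha$. We may assume $\delta\le\alpha/2$. Then $L\ge\alpha/2$ by (1).

*Step 1: reduction to generic probes.* Both sides are continuous in the probe. We may thus assume that $P$ is diagonal with distinct entries $p_j$, and that $a,b$ have no zero coordinate. The discriminant $\mathcal D(x)$ of the characteristic polynomial of $K+xP$ then has degree $d(d-1)$.

We may also assume that $\mathcal D$ has simple zeros. This is the nonvanishing of a polynomial in $K$, so one example suffices. Take a diagonal $K$ whose $\binom d2$ level crossings occur at distinct $x$, and add weak nearest-neighbor hopping. The resulting Jacobi matrix has simple spectrum for all real $x$. Each double zero of $\mathcal D$ therefore splits into a nonreal conjugate pair.

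*Step 2: Wronskians as potentials.* Away from the zeros of $\mathcal D$ we have, locally,
$$f=\sum_ju_j,\qquad u_j=a_je^{-iE_j},\qquad a_j=\langle b|\Pi_j|a\rangle ,$$
where $E_j(x)$ and $\Pi_j(x)$ are the eigenvalues and spectral projections of $K+xP$. Put $u=(u_1,\dots,u_d)$ and
$$U_k=u\wedge u'\wedge\dots\wedge u^{(k-1)},\qquad U_0=1,\quad U_{d+1}=0 .$$
The component of $U_k$ at a $k$-element set $I$ is $w_I\prod_{j\in I}e^{-iE_j}$, where
$$w_I=\det\big[(\partial_x-iE_j')^la_j\big]_{0\le l<k,\ j\in I}.$$
For $1\le k\le d$, the function $\omega_k=\frac12\log\sum_I|w_I|^2$ does not depend on the numbering of the branches. It is subharmonic off the zeros of $\mathcal D$. Since $|\mathrm{Im}\,E_j|\le|\mathrm{Im}\,x|$, it differs from $\log\|U_k\|$ by at most $k|\mathrm{Im}\,x|$.

At a zero $\xi$ of $\mathcal D$, exactly two eigenvalues meet, in a square-root branch point. Their $a_j$ are $O(|x-\xi|^{-1/2})$, and the other branches are holomorphic. Each derivative costs at most one power of $x-\xi$, so $w_I=O(|x-\xi|^{1-2k})$.

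At infinity, $E_j/x$ and $a_j$ are holomorphic in $1/x$. Hence $w_I$ tends to $\prod_{j\in I}a_j(\infty)$ times a Vandermonde determinant in the $-ip_j$, and this limit is nonzero.

Therefore $\omega_k+2k\log|\mathcal D|$ extends to a subharmonic function on $\mathbb C$ that equals $2kd(d-1)\log|x|+O(1)$ at infinity. Such a function is a constant plus the logarithmic potential of a measure of mass $2kd(d-1)$ [18]. So
$$\omega_k(x)=c_k+\int\log\frac{|x-\xi|}{1+|\xi|}\,d(\nu_k^+-\nu_k^-)(\xi),$$
where $\nu_k^\pm$ are positive measures of mass at most $2d^3$, and $\nu_k^-$ is supported on the zeros of $\mathcal D$. With $V_k^\pm(x)=\int\log^+(1/|x-\xi|)\,d\nu_k^\pm$, we get for $|x|\le2L+2$
$$-Cd^3\log Q-V_k^+(x)\le\omega_k(x)-c_k\le Cd^3\log Q+V_k^-(x).\tag{9}$$

*Step 3: a good segment.* Let $\mu$ be the counting measure of the zeros of $\mathcal D$ plus $\sum_k\nu_k^+/(2d^3)$. Its mass is at most $d^2$. Put $\rho=\alpha/32$. Averaging over $y\in[0,\rho]$ gives a $y$ with
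$$\int|y-\mathrm{Im}\,\xi|^{-1/2}d\mu(\xi)\le H:=3d^2/\sqrt\rho .$$
The zeros of $\mathcal D$ are then at distance at least $H^{-2}$ from the line $\mathrm{Im}\,x=y$. On this line, Jensen's inequality and $\log^+(1/s)\le2\log(1+s^{-1/2})$ give $V_k^+\le4d^3\log(1+H)$.

Let $\Gamma$ be the segment from $x_0=iy$ to $x_1=3L/2+iy$. Fix the branches in its $H^{-2}/2$-neighborhood, and put $M_k=e^{c_k}$. By (9), $\|U_k\|\le M_kQ^{Cd^3}$ in this neighborhood, and $\|U_k\|\ge M_kQ^{-Cd^3}$ on $\Gamma$. Cauchy's estimate now shows that, for $\Lambda=Q^{C_2d^3}$ with a large absolute constant $C_2$,
$$\Lambda^{-1}M_k\le\|U_k\|\le\Lambda M_k,\qquad\|U_k'\|\le\Lambda M_k\qquad\text{within distance }1/\Lambda\text{ of }\Gamma.\tag{10}$$

For real $x$ we have $\sum_j|a_j|\le1$, so $\omega_1\le0$. Averaging (9) over $[0,1]$ gives $c_1\le Cd^3\log Q$. By (1), $\sqrt d\,\|u(x_0)\|\ge|f(x_0)|\ge\alpha/2$, which gives $c_1\ge-Cd^3\log Q$. After enlarging $C_2$, we may therefore take $M_0=M_1=1$ in (10). Set $M_{d+1}=0$.

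*Step 4: the Frenet frame.* At each point of the region in (10), let $e_1,\dots,e_d$ be the Gram–Schmidt frame of $u,u',\dots,u^{(d-1)}$. Since $U_k'=U_{k-1}\wedge u^{(k)}$,
$$U_k'=\beta_kU_k+\kappa_k\|U_k\|\,e_1\wedge\dots\wedge e_{k-1}\wedge e_{k+1},\qquad\kappa_k=\frac{\|U_{k-1}\|\,\|U_{k+1}\|}{\|U_k\|^2}.\tag{11}$$
Here $|\beta_k|\le\Lambda^2$ by (10), and the last term is absent for $k=d$.

Let $\ell$ be the sum of coordinates, so that $f=\ell(u)$. Let $G_k$ be the contraction of $U_k$ with $\ell$. It is holomorphic, and
$$\phi_k:=\frac{\|G_k\|}{\|U_k\|}=\Big(\sum_{j\le k}|\ell(e_j)|^2\Big)^{1/2}\ge\phi_1=\frac{|f|}{\|u\|}.$$

Equation (11) has two consequences. First, along $\Gamma$ the vector $U_k\exp(-\int\beta_k)$ has constant norm and turns at speed $\kappa_k$. Thus $\phi_k$ changes at rate at most $\sqrt d\,\kappa_k$. Second, contracting (11) with $\ell$ bounds $|\ell(e_{k+1})|$, and gives for $k<d$
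$$\phi_{k+1}\le\phi_k+\kappa_k^{-1}\big(\|G_k'\|/\|U_k\|+\Lambda^2\phi_k\big).\tag{12}$$

By (10), $\kappa_k$ is within a factor $\Lambda^4$ of the constant $M_{k-1}M_{k+1}/M_k^2$. Let $k_*$ be the first index for which this constant is at most $\Lambda^{-8}$. It exists because $M_{d+1}=0$. The first consequence gives
$$\phi_{k_*}(x_1)\ge\frac\alpha{2\Lambda}-\frac{3L}2\sqrt d\,\Lambda^{-4}\ge\Lambda^{-2}.$$

Let $\Phi_k$ be the maximum of $\phi_k$ on the disc $\Omega_k$ of radius $(d+1-k)/(d\Lambda)$ about $x_1$. Cauchy's estimate and (10) give $\|G_k'\|/\|U_k\|\le d\Lambda^3\Phi_k$ on $\Omega_{k+1}$. For $k<k_*$ we have $\kappa_k\ge\Lambda^{-12}$, so (12) yields $\Phi_{k+1}\le\Lambda^{16}\Phi_k$. Since $\Phi_1\le\Lambda\max_{\Omega_1}|f|$,
$$\max_{\Omega_1}|f|\ge\Lambda^{-16d}.$$

*Step 5: return to the real axis.* On the disc of radius $\alpha/4$ about $3L/2$ we have $|f|\le2$, and $|f|\le\delta$ on its real diameter. The disc $\Omega_1$ lies within a quarter of this radius of the center. There, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac14>\frac12$ in either half-disc. Hence $\max_{\Omega_1}|f|\le2\sqrt\delta$, and $\delta\ge\Lambda^{-32d}/4\ge Q^{-Cd^4}$. ∎

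**Corollary 2.** Fix a sufficiently large constant $C$. Let $q$ be the least number of qubits in a static probe with $|f(0)|\ge1/2$ and $|f(x)|\le\delta$ for $|x|\ge L=C\log(1/\delta)$. As $\delta\to0$,
$$\big(\tfrac14-o(1)\big)\log_2\log(1/\delta)\le q\le\tfrac12\log_2\log(1/\delta)+O(1).$$
The lower bound holds for every $L$ polylogarithmic in $1/\delta$. If a fixed relative timing error must be tolerated, then $q=\log_2\log(1/\delta)+O(1)$.

*Proof.* Take $m=\lceil\log(1/\delta)\rceil$ in Theorem 1. Theorem 3 gives $\log(1/\delta)\le Cd^4\log(2d(2+L))$, which implies the lower bound. For timing-tolerant probes, Theorem 2 gives $\log(1/(2\delta))\le d\log(C(1+L/d)/\gamma)$. This forces $d=\Omega(\log(1/\delta))$, and the second half of Theorem 2 attains it. ∎

## IV. APPLICATION TO EXACT DIMENSIONALITY REDUCTION

If the discarded eigenvalues are known too, the error can be removed altogether. For this task the quadratic law is tight.

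**Theorem 4.** Let $\mu_1,\dots,\mu_m$ be nonzero real detunings.

(a) For every sufficiently large $T$, there is a probe with $d\le C\sqrt m$, $|f(0)|\ge1-2^{-\sqrt m}$ and $f(T\mu_j)=0$ for all $j$.

(b) If $m>d^2+5d$, then for almost every $(\mu_1,\dots,\mu_m)$ there is no $T>0$ and no $d$-level probe with $f\not\equiv0$ and $f(T\mu_j)=0$ for all $j$.

*Proof.* (a) Let $w(x)=\prod_j(1-x/(T\mu_j))$. By (3), the functions $\psi_B$ have exponential type uniformly on the ball $\|B\|_{\rm F}\le\beta$. For large $T$, we can therefore define $\tilde\psi_B=w(-i\partial_t)^{-1}\psi_B$ by geometric series. Moreover, $\|\tilde\psi_B-\psi_B\|_*\to0$ uniformly on the ball as $T\to\infty$.

The map (8) had its image in the ball of radius $\beta/2$. So for large $T$, the map $B\mapsto\mathcal S(\tilde\psi_B-\varphi_{B,0})$ still preserves the ball of radius $\beta$. At a fixed point, $\tilde\psi_B$ is flat. Integration by parts gives
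$$f(x)=\eta\,w(x)\int_0^1\tilde\psi_B(t)e^{-ixt}dt ,$$
which vanishes at each $T\mu_j$. The bound on $|f(0)|$ is unchanged.

(b) Diagonalize $TP$. The function $g_\theta(\mu)=f(T\mu)$ then depends analytically on a vector $\theta$ of $d^2+5d$ real parameters. If $g_\theta\not\equiv0$, each zero $\mu_j$ has finite order. It is therefore a simple zero of the real or imaginary part $h_j$ of some derivative of $g_\theta$.

There are countably many choices of $(h_1,\dots,h_m)$. For each, the conditions $h_j(\theta,\mu_j)=0$ and $\partial_\mu h_j(\theta,\mu_j)\ne0$ define a manifold of dimension $d^2+5d$. Its projection to $\mathbb R^m$ has measure zero. ∎

Suppose $A$ has $m+1$ distinct known eigenvalues. Apply (a) to each retained eigenvalue with a common $T$, and control the corrector's coupling on the label $j$. If the resulting line shapes are $f_j$, prepare the label register with amplitudes proportional to $1/f_j(0)$. The accepted state is then exactly proportional to $|Y\rangle$, using $O(R\sqrt m)$ ancilla levels.

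By (b), almost every spectrum requires at least $\sqrt{m+1-R}-5/2$ levels. For fixed $R$, an exact static resonant step therefore takes $\frac12\log_2m+O(1)$ ancilla qubits.

## V. DISCUSSION

The $\epsilon^{-1/2}$ time of QRDR is not a limit of resonance itself. A static probe reaches the optimal logarithmic time with $\Theta(\log\log(1/\epsilon))$ qubits, while a probe of fixed size always needs a power of $1/\epsilon$.

The quadratic order requires fine tuning. For the probes of Theorem 1 at $L=O(m)$, Theorem 2 shows that suppression to $O(e^{-m})$ lasts only for a fraction $e^{-\Omega(\sqrt m)}$ of the evolution time. On the other hand, errors of norm $\delta$ in $K,a,b$ change $f$ by only $O(\delta)$, so $O(\log(1/\delta))$ bits per parameter suffice. Our results are asymptotic, the corrector is densely coupled, and we have run no numerical simulations. On a digital computer, where pulses are freely available, QSP remains preferable.

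One gap remains. We have determined the optimal order for timing-tolerant probes, and the optimal size for exact reduction up to a constant factor. For unrestricted probes we prove only that the order lies between $cd^2$ and $Cd^4$. This leaves a factor of two in the qubit count of Corollary 2. Theorem 4 suggests that $d^2$ is correct, but its parameter count does not apply to zeros that all lie at infinity.
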